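\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{informal}[theorem]{Informal theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\taucov}{\tau_{\mathrm{cov}}}
\newcommand{\gps}{\gamma_{\mathrm{ps}}}
\newcommand{\err}{\mathrm{err}}

\title{Optimal Learning of Irreducible Markov Chains:\\ The Cover Time Plus the Cost of One Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a single trajectory must be in order to learn every row of the transition matrix of an irreducible $n$-state Markov chain to $\ell^1$-error $\eps$. Let $\phi_*$ be the least stationary probability and $\tcov$ the cover time. We prove that, once every state has been seen, the empirical transition matrix becomes and stays $\eps$-accurate after an expected $\mathcal{O}(n/(\phi_*\eps^2))$ further steps. The bound assumes neither reversibility nor aperiodicity, and contains no mixing parameter and no logarithm. The minimax sample complexity is therefore $\Theta(\tcov+n/(\phi_*\eps^2))$, a rate previously attained only for reversible chains. When hitting times are of lower order, we also find the leading constant: as $n\to\infty$ and $\eps\to0$, the sample complexity is $(1+o(1))\max\{\tcov,\,2n/(\pi\phi_*\eps^2)\}$. The proofs rest on a packing inequality for the commute-time metric, which says that the rows of well-separated states have effective supports of total size at most $2n$.
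\end{abstract}

\section{Introduction}

Sequential data often come as one long run of a system that cannot be restarted. Estimating a Markov chain from such a run is a classical statistical problem~\cite{Bil}. Its finite-sample theory is recent~\cite{HOP,WK,CDL,Wol}, and its tools are used in reinforcement learning from a single trajectory~\cite{LRA}. The learner faces two costs. The trajectory has to find every state, and it has to return to each state often enough to reveal the corresponding row. This leads to a basic question:
\begin{center}
\emph{How much longer does it take to learn a Markov chain than to visit all of its states?}
\end{center}
Below, $n$ is the number of states, $\phi_*$ is the least stationary probability, and $\eps$ is the $\ell^1$-error allowed in each row. We write $\tcov$ and $\thit$ for the worst-case expected cover and hitting times.

\paragraph{The spectral approach.}
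Wolfer and Kontorovich~\cite{WK} formulated the minimax problem for ergodic chains with pseudo-spectral gap $\gps$. At constant confidence, their upper and lower bounds have orders
\[
\frac{n+\log(1/\eps)}{\phi_*\eps^2}+\frac{\log(n/\phi_*)}{\gps\phi_*}
\qquad\text{and}\qquad
\frac{n}{\phi_*\eps^2}+\frac{n\log n}{\gps}.
\]
Wolfer~\cite{Wol} adapted the first term to the complexity of the individual rows, again with a burn-in governed by mixing.

\paragraph{The cover-time approach.}
Chan, Ding and Li~\cite{CDL} treated all irreducible chains through the \emph{$k$-cover time}, the expected time to visit every state $k$ times. Taking $k\asymp n/\eps^2$ and using the blanket-time theorem of Ding, Lee and Peres~\cite{DLP}, they obtained the sample complexity
\begin{equation}\label{eq:target}
\mathcal{O}\big(\tcov+n/(\phi_*\eps^2)\big)
\end{equation}
for reversible chains. For general chains their bound is larger by a factor $\log n$. They conjectured that the $k$-cover time is always $\Theta(\tcov+k/\phi_*)$, which would give \eqref{eq:target} in general. Tail bounds for repeated visits to one state, such as \cite[Theorem~9]{Sko}, give $\mathcal{O}(\thit\log n+n/(\phi_*\eps^2))$ after a union bound. This too can exceed \eqref{eq:target} by a factor $\log n$. To our knowledge, whether \eqref{eq:target} holds for all irreducible chains has remained open.

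\paragraph{Why not wait for $k$ visits to every state?}
That route cannot give \eqref{eq:target}. Consider the chain on $\mathbb{Z}_n$ that advances with probability $1/n$ and otherwise stays put, and let $k=n$. Then $\tcov+k/\phi_*\le2n^2$. During $r$ laps, the numbers of visits to the different states are independent, and each is a sum of $r$ geometric variables of mean $n$. For $r=\lfloor\log n/(2\log\log n)\rfloor$, each count is below $n$ with probability at least $(c/r)^r\ge n^{-1/2-o(1)}$. The $k$-cover time is thus $\Omega(n^2\log n/\log\log n)$. In this example, however, every row is easy to learn. We show that a general principle is at work: states with difficult rows cannot be both numerous and far apart.

\subsection{Problem formulation}

\paragraph{Observation model.}
Let $P$ be an unknown irreducible transition matrix on a known set $V$ of $n\ge2$ states. Let $\phi$ be its stationary distribution, and let $\phi_*=\min_x\phi(x)$. The learner observes a trajectory $X_0,\dots,X_m$ with an arbitrary initial state. As in~\cite{WK,CDL}, the loss of an estimate $\widetilde P$ is
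\[
\|\widetilde P-P\|_\infty=\max_{x\in V}\sum_{z\in V}|\widetilde P(x,z)-P(x,z)|.
\]

\paragraph{Estimator and learning time.}
Let $N_m(x)=\#\{0\le i<m:X_i=x\}$. The empirical transition matrix is
\[
\widehat P_m(x,z)=\#\{0\le i<m:X_i=x,\ X_{i+1}=z\}/N_m(x).
\]
It is defined from the time $\taucov=\min\{m:\min_xN_m(x)\ge1\}$ onward, which is one step after the last state is first seen. The \emph{learning time} is
\[
\tau_\eps=\min\big\{m\ge\taucov:\ \|\widehat P_{m'}-P\|_\infty\le\eps\text{ for all }m'\ge m\big\}.
\]

\begin{remark}[Scope]
Our upper bounds are non-asymptotic and hold for each irreducible chain. Our lower bounds hold for all estimators in the minimax sense. An individual chain with simple rows may be learned faster.
\end{remark}

\subsection{Overview and informal theorem}

\paragraph{Main contribution.}
We prove \eqref{eq:target} for all irreducible chains, with coefficient exactly one on the cover time (Theorem~\ref{thm:add}). We then determine the leading constant of the minimax sample complexity (Theorems~\ref{thm:sharp} and~\ref{thm:minimax}). To our knowledge, both refinements are new even for reversible chains. We also close the gap between the two bounds of~\cite{WK} (Corollary~\ref{cor:gap}).

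\begin{informal}
For every irreducible chain, $\E[\tau_\eps-\taucov]\lesssim n/(\phi_*\eps^2)$. If $n$ is large, $\eps$ is small and hitting times are of lower order, then
\[
(1+o(1))\max\Big\{\tcov,\ \frac{2n}{\pi\phi_*\eps^2}\Big\}
\]
steps suffice, and in the worst case every estimator needs this many.
\end{informal}

\paragraph{Secondary (technical) contributions.}
The main tool is a packing inequality that links the supports of the rows of $P$ to its commute times (Proposition~\ref{prop:net}). We also show that a trajectory meets any square-summable family of visit requirements in essentially the larger of the cover time and the time needed for the largest requirement (Lemma~\ref{lem:square}).

\paragraph{Organization.}
Section~\ref{s:pre} collects standard facts. Section~\ref{s:main} states the results, and Section~\ref{s:disc} discusses them and the method. The two appendices contain the proofs.

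\section{Preliminaries}\label{s:pre}

The symbols $\lesssim$ and $\asymp$ hide absolute constants unless a subscript shows a dependence. Constants $c_\eta,C_\eta>0$ depend only on $\eta$ and may change from line to line. Throughout, $\eps,\delta\in(0,1)$.

\paragraph{Visits and excursions.}
Let $T_y=\min\{i\ge1:X_i=y\}$, $\thit=\max_{x,y}\E_xT_y$ and $\tcov=\max_x\E_x\taucov$. Since $\E_xT_x=1/\phi(x)$, we have $1/\phi_*\le\thit$. Let $\sigma_x(j)$ be the time of the $j$th visit to $x$, counting time $0$. The pieces of the trajectory between consecutive visits to $x$, called \emph{excursions} from $x$, are i.i.d. For a vector $\mathbf{k}=(k_x)$ of nonnegative integers, let
\[
\tau_{\mathbf k}=\min\{m:N_m(x)\ge k_x\text{ for all }x\}.
\]
If all $k_x\ge1$, then $\tau_{\mathbf k}=1+\max_x\sigma_x(k_x)$.

\paragraph{Commute times and electrical networks.}
For $x\ne y$, let $Q(x,y)=\PP_x(T_y<T_x)$ and $\kappa(x,y)=\E_xT_y+\E_yT_x\le2\thit$. Every irreducible chain satisfies \cite[Chapter~2]{AF}
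\begin{equation}\label{eq:commute}
\phi(x)Q(x,y)=1/\kappa(x,y).
\end{equation}
The chain watched only on a set $S\subset V$ is again an irreducible Markov chain. Its transition matrix $P_S$ has $\phi|_S$ as an invariant measure.

We use two facts about a connected network with conductances $c_{uv}$ and effective resistances $R(x,y)$ \cite[Chapters~2 and~4]{LP}. Dirichlet's principle says that $1/R(x,y)$ is the minimum of $\sum_{\{u,v\}}c_{uv}(g(u)-g(v))^2$ over all $g$ with $g(x)=1$ and $g(y)=0$. Kirchhoff's formula says that $c_{xy}R(x,y)$ is the probability that the weighted random spanning tree contains the edge $\{x,y\}$.

\paragraph{Rows as independent samples.}
The states $X_{\sigma_x(j)+1}$, for $x\in V$ and $j\ge1$, are independent with laws $P(x,\cdot)$~\cite{Bil}. Let $\err_x(j)$ be the $\ell^1$-distance between $P(x,\cdot)$ and the empirical law of its first $j$ samples. Row $x$ of $\widehat P_m$ then has error $\err_x(N_m(x))$. For $\theta\in(0,1)$, the \emph{effective support size} of row $x$ is
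\[
s_x=s_x(\theta)=\min\{\#D:\ D\subset V,\ P(x,D)\ge1-\theta\}\in\{1,\dots,n\}.
\]
Applying Cauchy--Schwarz on a minimizing set $D$, and the triangle inequality outside it, gives
\begin{equation}\label{eq:mean1}
\E\,\err_x(j)\le\sqrt{s_x/j}+2\theta .
\end{equation}
Let $\Sigma$ be a sum of $j$ independent copies of a centered variable $Y$ with variance $v>0$, and let $\mathcal N$ be standard normal. The mean central limit theorem~\cite{Gol} states that, for every $1$-Lipschitz $g$,
\begin{equation}\label{eq:clt}
|\E g(\Sigma)-\E g(\sqrt{jv}\,\mathcal N)|\le\E|Y|^3/v.
\end{equation}
Applied to each coordinate of the empirical law, with $g=|\cdot|$, it yields
\begin{equation}\label{eq:mean2}
\E\,\err_x(j)\le\sqrt{2n/(\pi j)}+n/j .
\end{equation}
Finally, $\err_x(j)$ is the norm of a reverse martingale in $j$, hence a reverse submartingale; see~\cite{MR}. Bounded differences~\cite{McD} give $\E e^{\lambda(\err_x(j)-\E\err_x(j))}\le e^{\lambda^2/(2j)}$. By Doob's inequality,
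\begin{equation}\label{eq:max}
\PP\Big(\sup_{i\ge j}\err_x(i)>\E\,\err_x(j)+u\Big)\le e^{-ju^2/2}\qquad(u>0).
\end{equation}

\section{Setup and main results}\label{s:main}

In the first two theorems, $P$ is any irreducible transition matrix and the initial state is arbitrary.

\begin{theorem}[Main result]\label{thm:add}
For every $\eps\in(0,1)$,
\[
\E\tau_\eps\le\E\taucov+\frac{800\,n}{\phi_*\eps^2}.
\]
\end{theorem}

Up to remainder terms, the sum can be replaced by a maximum.

\begin{theorem}[Leading constant]\label{thm:sharp}
For every $\eta,\eps,\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\tau_\eps\le(1+\eta)\max\Big\{\tcov,\ \frac{2n}{\pi\phi_*\eps^2}\Big\}
+C_\eta\Big[\Big(\thit+\frac1{\phi_*\eps^2}\Big)\log\frac2\delta+\frac{n}{\phi_*\eps}\Big].
\]
\end{theorem}

For a class $\mathcal P$ of chains, let $m^*(\mathcal P)$ be the least $m$ for which some estimator, possibly randomized, has loss at most $\eps$ with probability at least $1-\delta$, for every $P\in\mathcal P$ and every initial state. Let $\mathcal P(n,p,t,h)$ consist of the irreducible $n$-state chains with $\phi_*\ge p$, $\tcov\le t$ and $\thit\le h$. We allow $h=\infty$.

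\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
Fix $\delta\in(0,1)$, and let $n\to\infty$ and $\eps\to0$. Let $p,t,h$ vary arbitrarily subject to $p\le1/(2n)$, $t\ge3/p$ and $h\ge\max\{1/p,\,2t/\log n\}$. Put $m_0=\max\{t,\,2n/(\pi p\eps^2)\}$. Then
\[
(1-o(1))\,m_0\le m^*(\mathcal P(n,p,t,h))\lesssim_\delta m_0 .
\]
If $h=o(m_0)$, then $m^*(\mathcal P(n,p,t,h))=(1+o(1))\,m_0$.
\end{theorem}

The smallest permitted $h$ always satisfies $h=o(m_0)$. For the last result, recall that $\gps=\max_{j\ge1}(1-\|P^j\|_\circ^2)/j$, where $\|\cdot\|_\circ$ is the operator norm on the mean-zero functions in $L^2(\phi)$.

\begin{corollary}[Spectral form]\label{cor:gap}
Fix $\delta\in(0,1)$, and let $n$ be sufficiently large and $\eps$ sufficiently small. For $p\le1/(2n)$ and $0<\gamma\le1/2$, the class $\mathcal P$ of irreducible $n$-state chains with $\phi_*\ge p$ and $\gps\ge\gamma$ satisfies
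\[
m^*(\mathcal P)\asymp_\delta\frac{n}{p\eps^2}+\frac{\log n}{p\gamma}.
\]
\end{corollary}

\section{Interpretation and proof strategy of the main theorems}\label{s:disc}

\paragraph{All rows for the price of one.}
A single row can require about $n/\eps^2$ samples, and a state of mass $\phi_*$ supplies them in about $n/(\phi_*\eps^2)$ steps. Theorem~\ref{thm:add} says that, after covering, all $n$ rows together cost only a constant times this. Adding up the costs of the rows separately would give $n^2/(\phi_*\eps^2)$.

\paragraph{Stopping without knowledge of mixing.}
The time $\taucov$ is observable. A learner who knows only that $\phi_*\ge p$ can wait until $\taucov$ and then take $\lceil800n/(\delta p\eps^2)\rceil$ more steps. By Theorem~\ref{thm:add} and Markov's inequality, the output is $\eps$-accurate with probability at least $1-\delta$, however slowly the chain mixes. For doubly stochastic chains one may take $p=1/n$, so the rule involves no unknown parameter.

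\paragraph{Learning-theoretic implications and future directions.}
The constant $2/\pi$ is the one known for independent samples~\cite{KOPS,HJW}. When $h=o(m_0)$, exploration and estimation therefore do not interact to first order, and counting transitions is asymptotically minimax. We do not determine the leading constant for fixed $\eps$, or when $h$ is comparable to $m_0$.

\subsection{A packing-based proof strategy}

Bounds on repeated visits usually compare the visit counts of states that are close in commute time. This idea is due to Kahn, Kim, Lov\'asz and Vu~\cite{KKLV}, and Proposition~\ref{prop:two}(i) is a form of their estimate. Ding, Lee and Peres~\cite{DLP} related the resulting chaining bound to the cover time through the Gaussian free field, which requires reversibility. We instead let the required number of visits depend on the row, and exploit the fact that the rows also determine the metric.

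\begin{itemize}
\item[\textbf{Step 1:}] Suppose that the states of a set $S$ are far apart in commute time. A step from a typical $x\in S$ then lands where the chain is likely to return to $x$ before reaching the rest of $S$. These regions are disjoint, so the effective supports have total size $\mathcal O(n)$. To make this quantitative we use a weighted form of Foster's theorem~\cite{Fos}, together with the known comparison between a chain and its symmetrization~\cite{DS,GL}.

\item[\textbf{Step 2:}] We attach every other state to a state of $S$ with at least as large a support. The time left after covering is charged to $S$, apart from $\mathcal O(1/(\phi_*\eps^2))$ per state. This proves Theorem~\ref{thm:add}.

\item[\textbf{Step 3:}] For the leading constant, we show that shortly after the cover time each state has been reached on many separate excursions. This uses random thinning and an exponential tail for the cover time. We prove the tail bound by a martingale argument in the spirit of Aldous~\cite{Ald}; Zhai~\cite{Zha} proved exponential concentration in the reversible case.
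\end{itemize}

The lower bounds sharpen the two mechanisms identified in~\cite{WK}: a rare state with a difficult row, and a coupon-collector obstruction.

\appendix

\section{Supplementary results on repeated visits}

The upper bounds rest on the following two lemmas. Both hold for every initial state.

\begin{lemma}[Requirements proportional to support size]\label{lem:add}
Let $\theta\in(0,1)$ and $a\ge8/\theta$. If $1\le k_x\le a\,s_x(\theta)$ for all $x$, then $\E[\tau_{\mathbf k}-\taucov]\le12an/\phi_*$.
\end{lemma}

\begin{lemma}[Square-summable requirements]\label{lem:square}
Let $\eta\in(0,1)$ and $t\ge\tcov$. Suppose that $v_x:=k_x/(\phi(x)t)\le1$ for all $x$. Then
\[
\PP\big(\tau_{\mathbf k}>(1+\eta)t\big)\le C_\eta\Big(1+\sum_xv_x^2\Big)e^{-c_\eta t/\thit}.
\]
\end{lemma}

We derive them from three propositions, which we state and prove first.

\begin{proposition}[Packing of supports]\label{prop:net}
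For every $\theta\in(0,1)$ there are a set $S\subset V$ and a map $\rho:V\setminus S\to S$ such that
\[
\sum_{x\in S}s_x\le2n,
\]
and such that every $y\notin S$ and $x=\rho(y)$ satisfy
\begin{equation}\label{eq:parent}
s_y\le s_x\qquad\text{and}\qquad\kappa(x,y)\le\frac{8}{\theta\phi_*}\cdot\frac{s_x}{s_y}.
\end{equation}
\end{proposition}

\begin{proposition}[Two states]\label{prop:two}
Let $x\ne y$ and $\kappa=\kappa(x,y)$. Let $k,K\ge1$ be integers and $\ell,\Lambda$ be reals with $k/\phi(y)\le\ell\le\Lambda\le(K-1)/\phi(x)$. For every initial state:
\begin{enumerate}
\item[(i)] $\PP(\sigma_y(k)>\sigma_x(K))\le\exp(-(\sqrt\Lambda-\sqrt\ell)^2/\kappa)$;
\item[(ii)] if $\Lambda\ge4\ell$, then $\E\big(\sigma_y(k)-\max\{\sigma_y(1),\sigma_x(K)\}\big)^+\le3\ell\,e^{-\Lambda/(4\kappa)}$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Upper tail of the cover time]\label{prop:tail}
Start the chain at $o$, and let $Z$ be the number of excursions from $o$ needed to visit every state. Put $A=2\phi(o)\thit$. For every integer $j\ge\E Z$,
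\[
\PP(Z\ge j)\le\exp\Big(-\frac{(j-\E Z)^2}{4Aj}\Big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Scan the states in order of non-increasing $s_y$, starting from $S=\emptyset$. If the current state $y$ satisfies \eqref{eq:parent} with some $x$ already in $S$, set $\rho(y)=x$. Otherwise add $y$ to $S$. Distinct $x,y\in S$ then satisfy
\begin{equation}\label{eq:sep}
\kappa(x,y)\min\{s_x,s_y\}\ge\frac{8}{\theta\phi_*}\max\{s_x,s_y\}.
\end{equation}
It remains to bound $\sum_Ss_x$, and we may assume $\#S\ge2$.

Give the pairs in $S$ the conductances $c_{uv}=\frac12(\phi(u)P_S(u,v)+\phi(v)P_S(v,u))$. This network is connected. Fix distinct $x,y\in S$, and let $g(u)$ be the probability that the chain started at $u$ visits $x$ before $y$, counting time $0$. Then $g(x)=1$, $g(y)=0$, and $g=P_Sg$ elsewhere on $S$. By the invariance of $\phi|_S$ and \eqref{eq:commute},
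\[
\sum_{\{u,v\}\subset S}c_{uv}(g(u)-g(v))^2=\sum_{u\in S}\phi(u)g(u)(g-P_Sg)(u)=\phi(x)Q(x,y)=\frac1{\kappa(x,y)}.
\]
Dirichlet's principle gives $\kappa(x,y)\le R(x,y)$. Let $\mathcal T$ be the weighted random spanning tree. By Kirchhoff's formula, summing over ordered pairs on the left,
\begin{equation}\label{eq:foster}
\sum_{x\ne y\in S}\phi(x)P_S(x,y)\kappa(x,y)\min\{s_x,s_y\}
\le2\,\E\sum_{\{x,y\}\in\mathcal T}\min\{s_x,s_y\}\le2\sum_{x\in S}s_x .
\end{equation}
For the last inequality, root the tree and charge each edge to its endpoint farther from the root.

Put $e_x=1-P_S(x,x)$. Inserting \eqref{eq:sep} into \eqref{eq:foster} yields $\sum_Se_xs_x\le\frac\theta4\sum_Ss_x$. Hence the states with $e_x>\theta/2$ contribute at most half of $\sum_Ss_x$.

For $x\in S$ and $z\in V$, let $g_x(z)$ be the probability that the chain started at $z$ first meets $S$ at $x$, again counting time $0$. The sets $D_x=\{z:g_x(z)>1/2\}$ are disjoint, and
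\[
e_x=\sum_zP(x,z)(1-g_x(z))\ge\tfrac12P(x,V\setminus D_x).
\]
So $e_x\le\theta/2$ implies $s_x\le\#D_x$. These states contribute at most $n$ in total, and therefore $\sum_Ss_x\le2n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Watch the chain on $\{x,y\}$. Let $B$ count how many of the first $K-1$ visits to $x$ are followed by $y$. Let $B'$ count how many of the first $k$ visits to $y$ are followed by $x$. These are independent binomial variables with success probabilities $Q(x,y)$ and $Q(y,x)$. By \eqref{eq:commute}, $\E B\ge\Lambda/\kappa$ and $\E B'\le\ell/\kappa$.

Let $N$ be the number of visits to $y$ before $\sigma_x(K)$. By that time, every stay of the watched chain at $y$ has ended with a move to $x$. So $N<k$ implies $B'\ge B$, and $1\le N<k$ also implies $B'\ge1$. For $w\ge1$ we obtain
\begin{equation}\label{eq:chern}
\PP(N<k)\le\E w^{B'-B}\le\exp\Big(\frac{(w-1)\ell-(1-1/w)\Lambda}{\kappa}\Big).
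\end{equation}
Taking $w=\sqrt{\Lambda/\ell}$ proves (i).

Suppose $\Lambda\ge4\ell$. Taking $w=2$ in \eqref{eq:chern} gives $\PP(N<k)\le e^{-\Lambda/(4\kappa)}$. Since $\E[B'2^{B'}]\le2(\ell/\kappa)e^{\ell/\kappa}$, we also have
\[
\PP(1\le N<k)\le\E[B'2^{B'-B}]\le\frac{2\ell}{\kappa}e^{-\Lambda/(4\kappa)}.
\]
Condition on the trajectory up to $\sigma_x(K)$. The variable in (ii) vanishes if $N\ge k$. Its conditional mean is $(k-1)/\phi(y)\le\ell$ if $N=0$, and is at most $\E_xT_y+\ell\le\kappa+\ell$ if $1\le N<k$. Its mean is thus at most $\ell\,\PP(N<k)+\kappa\,\PP(1\le N<k)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
For $U\subset V\setminus\{o\}$, let $f(U)$ be the expected number of excursions needed to visit all of $U$. This function is monotone in $U$. For $z\ne o$, let $\mathcal R_z$ be the range of a path started at $z$ and stopped at $o$. The first excursion that reaches $z$ has expected index $1/Q(o,z)=\phi(o)\kappa(o,z)\le A$, and its range contains a copy of $\mathcal R_z$. Therefore
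\begin{equation}\label{eq:drop}
f(U)\le A+\E f(U\setminus\mathcal R_z).
\end{equation}

Fix a nonempty $U$ and run one excursion. For $0\le i\le T_o$, put $U_i=U\setminus\{X_1,\dots,X_i\}$. Let $d_i=f(U_{i-1})-f(U_i)\ge0$ and $D=\sum_{i=1}^{T_o}d_i$. Since $f(U)=1+\E f(U_{T_o})$, we have $\E D=1$. Moreover,
\[
D^2\le2\sum_{i=1}^{T_o}d_i\big(f(U_{i-1})-f(U_{T_o})\big).
\]
If $d_i>0$, then $X_i\ne o$, and given $X_1,\dots,X_i$ the set $U_{T_o}$ is distributed as $U_{i-1}\setminus\mathcal R_{X_i}$. So \eqref{eq:drop} gives $\E D^2\le2A$. As $D\ge0$, it follows that $\E e^{-\beta D}\le e^{-\beta+A\beta^2}$ for $\beta\ge0$.

Now start from $U=V\setminus\{o\}$, and let $D_1,D_2,\dots$ be the decreases of $f$, evaluated at the unvisited set, over successive excursions. Their sum is at most $\E Z$. On $\{Z\ge j\}$, the unvisited set is nonempty before each of the first $j$ excursions. Conditioning successively,
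\[
\PP(Z\ge j)\le e^{\beta\E Z}\,\E\big[\mathbf 1_{\{Z\ge j\}}e^{-\beta(D_1+\dots+D_j)}\big]\le e^{-\beta(j-\E Z)+Aj\beta^2}.
\]
Take $\beta=(j-\E Z)/(2Aj)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Take $S$ and $\rho$ from Proposition~\ref{prop:net}. For $x\in S$, put $\Lambda_x=4as_x/\phi_*$ and $K_x=\lceil\phi(x)\Lambda_x\rceil+1\ge k_x$. The interval $[\max_x\sigma_x(1),\max_x\sigma_x(k_x))$ has length $\tau_{\mathbf k}-\taucov$. It is covered by the intervals
\[
\big[\sigma_x(1),\sigma_x(K_x)\big)\quad(x\in S)
\qquad\text{and}\qquad
\big[\max\{\sigma_y(1),\sigma_{\rho(y)}(K_{\rho(y)})\},\,\sigma_y(k_y)\big)\quad(y\notin S),
\]
some of which may be empty.

An interval of the first kind has expected length $(K_x-1)/\phi(x)\le5as_x/\phi_*$. These lengths sum to at most $10an/\phi_*$.

For the second kind, apply Proposition~\ref{prop:two}(ii) with $x=\rho(y)$, $\ell=as_y/\phi_*$ and $\Lambda=\Lambda_x$. By \eqref{eq:parent}, $\Lambda\ge4\ell$ and $\Lambda/(4\kappa(x,y))\ge a\theta s_y/8\ge s_y$. The expected length is thus at most $3as_ye^{-s_y}/\phi_*\le2a/\phi_*$. These lengths sum to at most $2an/\phi_*$.
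\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Write $H=\thit$, $r=t/H$ and $\xi=\eta/8$. We may assume that $r$ exceeds a large constant depending on $\eta$, since otherwise the bound is trivial. Let $o$ be the initial state, and consider the first $M=\lceil(1+4\xi)\phi(o)t\rceil$ excursions from $o$. Since $\phi(o)t\ge r$, we have $k_o\le M\le(1+5\xi)\phi(o)t$. Let $N(x)$ be the number of visits to $x$ during these excursions. It suffices to show that, with the stated probability, they last at most $(1+\eta)t$ steps and $N(x)\ge k_x$ for all $x\ne o$.

\emph{Duration.} The inequality $T_o^j\le j\sum_{0\le i<T_o}(T_o-i)^{j-1}$ and the Markov property give, by induction, $\E_zT_o^j\le j!\,H^{j-1}\E_zT_o$ for all $z$ and $j\ge1$. Hence
\[
\E_oe^{\xi T_o/H}\le\exp\Big(\frac{\xi}{(1-\xi)\phi(o)H}\Big).
\]
Since $(1+5\xi)/(1-\xi)\le1+7\xi$, Chernoff's bound shows that the total duration exceeds $(1+8\xi)t$ with probability at most $e^{-\xi^2r}$.

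\emph{Each state is reached by many excursions.} Put $\alpha=\xi^2/(32\log(1/\xi))$ and $q=\lceil\alpha r\rceil$. Let $G$ be the event that every state other than $o$ is visited by at least $q$ of the $M$ excursions. Delete each excursion independently with probability $\xi$. Given any outcome outside $G$, the surviving excursions miss some state with probability at least $\xi^{q-1}\ge\xi^{\alpha r}$.

On the other hand, given their number, the survivors are i.i.d.\ excursions. Their number is binomial with mean at least $(1+\frac52\xi)\phi(o)t$. By Hoeffding's inequality, it is below $(1+2\xi)\phi(o)t$ with probability at most $e^{-\xi^2r/4}$. Wald's identity gives $\E Z\le\phi(o)(\tcov+H)\le(1+\xi)\phi(o)t$. So, by Proposition~\ref{prop:tail}, $\lceil(1+2\xi)\phi(o)t\rceil$ excursions miss some state with probability at most $e^{-\xi^2r/16}$. Consequently,
\[
\PP(G^c)\le2\xi^{-\alpha r}e^{-\xi^2r/16}=2e^{-\xi^2r/32}.
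\]

\emph{Individual states.} Fix $x\ne o$ with $k_x\ge1$, and write $v=v_x$ and $\kappa=\kappa(o,x)\le2H$. Apply Proposition~\ref{prop:two}(i) to the pair $(o,x)$ with $K=M+1$, $\ell=t$ and $\Lambda=(1+\xi)^2t$. This gives
\begin{equation}\label{eq:b1}
\PP(N(x)<k_x)\le e^{-\xi^2t/\kappa}.
\end{equation}
In the infinite trajectory, consider the first $q$ excursions that reach $x$. Their numbers of visits to $x$ are independent geometric variables with parameter $Q(x,o)=1/(\phi(x)\kappa)$. On $G$, their sum is at most $N(x)$. Therefore
\begin{equation}\label{eq:b2}
\PP(G,\ N(x)<k_x)\le\binom{k_x}{q}Q(x,o)^q\le\Big(\frac{evH}{\alpha\kappa}\Big)^q .
\end{equation}
Put $v_0=(\alpha/e)^4$. There are three cases.
\begin{itemize}
\item If $v\ge v_0$, then \eqref{eq:b1} is at most $v_0^{-2}v^2e^{-\xi^2r/2}$.
\item If $v<v_0$ and $\kappa\ge\sqrt v\,H$, then \eqref{eq:b2} is at most $v^{q/4}$. This is at most $v^2e^{-q/8}$ once $q\ge16$.
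\item If $v<v_0$ and $\kappa<\sqrt v\,H$, then \eqref{eq:b1} is at most $e^{-\xi^2r/\sqrt v}$. Once $\xi^2r\ge8$, this is at most $e^{-4/\sqrt v}e^{-\xi^2r/2}\le v^2e^{-\xi^2r/2}$.
\end{itemize}
In every case $\PP(G,\,N(x)<k_x)\le C_\eta v_x^2e^{-c_\eta r}$. Summing over $x$, and adding the two earlier failure probabilities, completes the proof.
\end{proof}

\section{Proofs of the main theorems}

In the two upper bounds we take $\theta=\eps/8$.

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Put $k_x=\lceil16/\eps^2\rceil s_x$. Lemma~\ref{lem:add} with $a=64/\eps^2$ gives
\begin{equation}\label{eq:first}
\E[\tau_{\mathbf k}-\taucov]\le768\,n/(\phi_*\eps^2).
\end{equation}
Let $L_x$ be the least $j\ge1$ with $\sup_{i\ge j}\err_x(i)\le\eps$, and let $\zeta_{x,j}=\sigma_x(j+1)-\sigma_x(j)$. Then
\[
\tau_\eps\le1+\max_x\sigma_x(L_x)\le\tau_{\mathbf k}+\sum_x\sum_{j\ge k_x}\zeta_{x,j}\mathbf 1_{\{L_x>j\}} .
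\]
Fix $x$ and $j\ge k_x$. The samples of row $x$ are the first steps of the excursions from $x$, and $\zeta_{x,j}$ depends only on the $j$th excursion. Replace the $j$th sample by an independent copy. The new sequence of samples has the same law and is independent of $\zeta_{x,j}$. Each $\err_x(i)$ with $i\ge j$ changes by at most $2/j\le\eps/8$. By \eqref{eq:mean1}, $\E\,\err_x(j)\le\eps/2$. Hence \eqref{eq:max} yields
\[
\E\big[\zeta_{x,j}\mathbf 1_{\{L_x>j\}}\big]\le\frac1{\phi(x)}\,\PP\Big(\sup_{i\ge j}\err_x(i)>\frac{7\eps}8\Big)\le\frac{e^{-9j\eps^2/128}}{\phi_*}.
\]
The sum over $j$ and $x$ is at most $15n/(\phi_*\eps^2)$. Adding \eqref{eq:first} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $b=\log(2n/\delta)$ and
\[
\bar k=\Big\lceil\frac{(\sqrt{2n/\pi}+\sqrt{2b})^2}{\eps^2}+\frac{2n}\eps\Big\rceil,
\qquad
k_x=\min\Big\{\bar k,\ \Big\lceil\frac{32\max\{s_x,b\}}{\eps^2}\Big\rceil\Big\}.
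\]
Then $\E\,\err_x(k_x)+\sqrt{2b/k_x}\le\eps$. When $k_x<\bar k$, this follows from \eqref{eq:mean1}. When $k_x=\bar k$, it follows from \eqref{eq:mean2} and the inequality $u\le\eps/2+u^2/(2\eps)$, applied to $u=(\sqrt{2n/\pi}+\sqrt{2b})/\sqrt{\bar k}$. By \eqref{eq:max} and a union bound, $\tau_\eps\le\tau_{\mathbf k}$ with probability at least $1-\delta/2$.

Choose a large $n_0=n_0(\eta)$, then a large $C'_\eta$, and set
\[
t=\max\{\tcov,\ \bar k/\phi_*,\ C'_\eta\,\thit\log(2/\delta)\}.
\]
We have $(\sqrt{2n/\pi}+\sqrt{2b})^2\le(1+\eta)2n/\pi+4b/\eta$ and $(4/\eta)\log n\le2\eta n/\pi+C_\eta$. Thus
\[
\bar k\le(1+2\eta)\frac{2n}{\pi\eps^2}+\frac{2n}{\eps}+\frac{C_\eta\log(2/\delta)}{\eps^2}.
\]
After rescaling $\eta$, it is therefore enough to prove
\begin{equation}\label{eq:goal}
\PP\big(\tau_{\mathbf k}>(1+\eta)^4t\big)\le\delta/2 .
\end{equation}
If $n\le\max\{n_0,1/\delta\}$, this follows from Lemma~\ref{lem:square} with $\sum_xv_x^2\le n$, by the choice of $C'_\eta$.

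Assume now that $n>\max\{n_0,1/\delta\}$, so that $b\le\sqrt n$. Put $\bar s_x=\max\{s_x,\sqrt n\}$ and $\ell_x=t\min\{1,66\bar s_x/n\}$. Since $k_x\le33\bar s_x/\eps^2$ and $t\ge\bar k/\phi_*\ge n/(2\phi_*\eps^2)$,
\begin{equation}\label{eq:ell}
\ell_x\ge\frac{k_x}{\phi(x)}\qquad\text{and}\qquad\ell_x\ge\frac{\bar s_x}{2\phi_*\eps^2}.
\end{equation}
Take $S$ and $\rho$ from Proposition~\ref{prop:net}, and let $W=S\cup\{x:s_x<\sqrt n\}$. Set $K_x=\lceil(1+\eta)^2\phi(x)\ell_x\rceil+1$ on $W$, and $K_x=0$ elsewhere. For large $n_0$, \eqref{eq:ell} gives $k_x\le K_x\le(1+\eta)^3\phi(x)\ell_x$ on $W$. The packing inequality gives
\[
\sum_{x\in W}\bar s_x^2\le n\sum_{x\in S}s_x+n^2\le3n^2 .
\]
So Lemma~\ref{lem:square} applies to $\mathbf K$, with $(1+\eta)^3t$ in place of $t$ and with $\sum_xv_x^2\le3\cdot66^2$. It shows that $\tau_{\mathbf K}\le(1+\eta)^4t$ with probability at least $1-\delta/4$.

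Finally, let $y\notin W$ and $x=\rho(y)$. Then $s_x\ge s_y\ge\sqrt n$, so $k_y/\phi(y)\le\ell_y\le\ell_x$. By \eqref{eq:parent} and \eqref{eq:ell}, $\ell_x/\kappa(x,y)\ge\sqrt n/128$. Proposition~\ref{prop:two}(i), with $\ell=\ell_x$ and $\Lambda=(1+\eta)^2\ell_x$, gives
\[
\PP\big(\sigma_y(k_y)>\sigma_x(K_x)\big)\le e^{-\eta^2\sqrt n/128}\le\frac1{4n^2}\le\frac{\delta}{4n}
\]
for large $n_0$. Hence $\tau_{\mathbf k}\le\tau_{\mathbf K}$ with probability at least $1-\delta/4$, and \eqref{eq:goal} follows.
\end{proof}

The lower bounds use two families of chains. Let $p\le1/(2n)$.

\paragraph{One rare state.}
Let $d=n-1$ and $V=\mathbb Z_d\cup\{\star\}$, and let $q$ be a distribution on $\mathbb Z_d$. From every state, the chain moves to $\star$ with probability $p$. Otherwise it moves from $z\in\mathbb Z_d$ to $z+1$, and from $\star$ to a sample of $q$. In the \emph{mixing variant}, the move to $z+1$ is replaced by a move to a uniform point of $\mathbb Z_d$.

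\paragraph{Many slow pairs.}
Form $\lfloor(n-1)/2\rfloor$ disjoint pairs of states. Let $\phi$ give mass $p$ to each paired state and split the remaining mass equally among the one or two unpaired states. Let $0<\gamma\le1/2$. At each step, with probability $\gamma$ the chain \emph{refreshes} to a sample of $\phi$. Otherwise an unpaired state stays put, while a state of pair $i$ moves to its partner with probability $\omega_i\in\{1/2,1\}$ and stays put with probability $1-\omega_i$. The stationary distribution is $\phi$, and $\phi_*=p$.

\begin{proposition}\label{prop:low}
Fix $\eta\in(0,1)$, and let $n\to\infty$ and $\eps\to0$. The best worst-case probability of achieving loss at most $\eps$ tends to zero
\begin{enumerate}
\item[(i)] over either variant of the rare-state family, if $m\le(1-\eta)\,2n/(\pi p\eps^2)$;
\item[(ii)] over the slow-pairs family, if $m\le(1-\eta)\log n/(2p\gamma)$.
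\end{enumerate}
\end{proposition}

We prove this proposition after deducing the remaining results from it.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Theorem~\ref{thm:add} and Markov's inequality give $m^*\lesssim_\delta m_0$. If $h=o(m_0)$, the remainder in Theorem~\ref{thm:sharp} is $o(m_0)$ for each fixed $\eta$, so $m^*\le(1+o(1))m_0$.

For the lower bound, we first check that the rare-state family lies in the class. We have $\phi(\star)=p$ and $\phi(z+1)\ge(1-p)\phi(z)$. Some point of $\mathbb Z_d$ has mass at least $(1-p)/d$, so all have mass at least $(1-p)^d/d\ge1/(2n)\ge p$. From any state, the next $d$ steps avoid $\star$ with probability $(1-p)^d\ge1/2$, and in that case they visit all of $\mathbb Z_d$. Hence $\thit\le\max\{1/p,2d\}\le h$ and $\tcov\le1+1/p+2d\le t$. Proposition~\ref{prop:low}(i) now gives $m^*\ge(1-o(1))2n/(\pi p\eps^2)$.

It remains to treat the case $m_0=t$. Fix $\eta\in(0,1)$, and take the slow-pairs family with $\gamma=(1+\eta)\log n/(2pt)$. Since $pt\ge2n/\pi$, we have $\gamma\to0$. The refreshes cut the trajectory into an initial piece followed by i.i.d.\ epochs, all of mean length $1/\gamma$. An epoch visits a given paired state with probability at least
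\[
p+p\,\frac{(1-\gamma)/2}{(1-\gamma)/2+\gamma}\ge\beta:=2p(1-\gamma).
\]
It visits a given unpaired state with probability at least $1/4\ge\beta$. The expected number of epochs needed to visit all states is thus at most $\sum_{j\ge0}\min\{1,ne^{-\beta j}\}\le1+(1+\log n)/\beta$. By Wald's identity, for large $n$,
\[
\tcov\le\frac1\gamma\Big(2+\frac{1+\log n}\beta\Big)\le t
\qquad\text{and}\qquad
\thit\le\frac1\gamma\Big(1+\frac1\beta\Big)\le\frac{2t}{\log n}\le h .
\]
So this family also lies in the class, and Proposition~\ref{prop:low}(ii) gives $m^*\ge\frac{1-\eta}{1+\eta}\,t$ eventually. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
If $\gps\ge\gamma$, choose $j$ with $\|P^j\|_\circ^2\le1-j\gamma$. Then $\sum_{i\ge0}\|P^i\|_\circ\le j/(1-\sqrt{1-j\gamma})\le2/\gamma$. So the fundamental matrix $F(x,y)=\sum_{i\ge0}(P^i(x,y)-\phi(y))$ satisfies $|F(x,y)|\le(2/\gamma)\sqrt{\phi(y)/\phi(x)}$. The identity $\phi(y)\E_xT_y=F(y,y)-F(x,y)$ for $x\ne y$ \cite[Chapter~2]{AF} gives $\thit\le4/(p\gamma)$. Matthews' bound~\cite{Mat} states that $\tcov\le1+(1+\log n)\thit$. The upper bound now follows from Theorem~\ref{thm:add} and Markov's inequality.

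The slow-pairs chains have $\|P\|_\circ\le1-\gamma$, so $\gps\ge\gamma$. In the mixing variant of the rare-state family, all rows of $P^2$ coincide, so $\gps\ge1/2$. There $\phi(\star)=p$, and $\phi(z)\ge(1-p)^2/d\ge p$ on $\mathbb Z_d$. Both families thus lie in the class, and Proposition~\ref{prop:low} with $\eta=1/2$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}(i)]
Start the chain in $\mathbb Z_d$. The indicators of the events $\{X_i=\star\}$, $i\ge1$, are i.i.d.\ with mean $p$. So with probability $1-o(1)$, the trajectory uses at most $k=\lceil(1-\eta/2)\,2n/(\pi\eps^2)\rceil$ samples of $q$. All its other randomness is independent of $q$. An estimate of $P$ with loss at most $\eps$ yields a vector $\tilde q$ with $\|\tilde q-q\|_1\le\eps/(1-p)$.

Put $\nu=k/d\to\infty$, and note that $\sqrt{2/(\pi\nu)}=(1+o(1))\eps/\sqrt{1-\eta/2}$. It therefore suffices to find a prior under which every estimator based on $k$ independent samples of $q$ satisfies
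\begin{equation}\label{eq:iidlow}
\|\tilde q-q\|_1\ge(1-o_{\PP}(1))\sqrt{2/(\pi\nu)}.
\end{equation}

Take the Dirichlet prior with all parameters equal to $a=\lceil\sqrt\nu\rceil$, and let $J_z$ be the sample counts. Condition on the samples and on the estimator's randomness. The posterior law of $q$ is that of $(G_z/G)_z$, where the $G_z$ are independent, $G_z$ is a sum of $a+J_z$ independent standard exponentials, and $G=\sum_zG_z$. With $A=ad+k=(1+o(1))d\nu$, the triangle inequality gives
\[
A\|\tilde q-q\|_1\ge\sum_z|G_z-A\tilde q_z|-|G-A| .
\]
Conditionally, the sum has variance at most $A$, and $G-A$ has mean zero and variance $A$. A centered standard exponential has third absolute moment below $3$. So \eqref{eq:clt} shows that $|G_z-c|$ has conditional mean at least $\sqrt{2J_z/\pi}-3$ for every real $c$. Hence
\begin{equation}\label{eq:post}
A\|\tilde q-q\|_1\ge\sqrt{2/\pi}\sum_z\sqrt{J_z}-3d-\mathcal O_{\PP}(\sqrt A).
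\end{equation}
Under the prior, $\E J_z=\nu$ and $\operatorname{Var}J_z\le\nu+\nu^2/a$. Thus
\[
\E|\sqrt{J_z}-\sqrt\nu|\le\E|J_z-\nu|/\sqrt\nu\le\sqrt{1+\nu/a}=o(\sqrt\nu),
\]
and so $\sum_z\sqrt{J_z}=(1+o_{\PP}(1))d\sqrt\nu$. The last two terms of \eqref{eq:post} are $o_{\PP}(d\sqrt\nu)$. Dividing by $A$ proves \eqref{eq:iidlow}, uniformly over estimators.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}(ii)]
Start at an unpaired state, and draw the $\omega_i$ independently and uniformly. Each step refreshes into a given pair with probability $2p\gamma\le1/n$, independently of the past. The number $U$ of pairs that are never entered satisfies
\[
\E U=\lfloor(n-1)/2\rfloor(1-2p\gamma)^m\ge n^{\eta-o(1)}.
\]
The events of missing two different pairs are negatively correlated, because $1-4p\gamma\le(1-2p\gamma)^2$. So $\operatorname{Var}U\le\E U$, and $U\to\infty$ in probability.

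Given the trajectory, the parameters of the missed pairs remain independent and uniform. The two values of $\omega_i$ give rows at $\ell^1$-distance $1-\gamma>2\eps$, so any estimate is accurate for at most one of them. The success probability is therefore at most $\E\,2^{-U}$, which tends to zero.
\end{proof}

\end{document}
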